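# Hitting Times of Mutation-Only Evolutionary Algorithms on Targets of Given Volume

Claude

*Autonomous unpublished manuscript*

***Abstract*—The (1+1) evolutionary algorithm (EA) with uniform mutation inside the sphere of volume 1 needs exponential time on the SPHERE function. We ask how much a different landscape, selection rule or mutation body could save. For EAs without crossover, we prove lower bounds on the expected hitting time that depend on the target only through its volume. They hold for all starting points outside a set whose volume is a constant multiple of the target's. For targets of volume 1 and dimension $n\to\infty$, we obtain three conclusions. First, with the same mutation, no landscape or selection rule gains a constant factor over the time $\sqrt{2\pi n/3}\,(4/3)^{n/2}$ of the (1+1)EA on SPHERE. Second, any other fixed mutation body of volume 1 gains at most a factor 1.37. Third, the best time with an adaptive choice among $K$ such bodies is $(1-K^{-2/n}/4)^{-n/2}$, up to a polynomial factor.**

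***Index Terms*—Computational complexity, drift analysis, evolutionary computation, lower bounds, rearrangement inequalities.**

## I. Introduction

When an evolutionary algorithm (EA) is slow, the cause may lie in the landscape, in the selection, or in the mutation. A runtime bound for one algorithm on one function cannot tell which. We settle this question for the case study of Agapie, Agapie, Rudolph and Zbaganu, who minimize the *SPHERE* function

$$f:\mathbb R^n\to\mathbb R,\qquad f(x)=\|x\|^2$$

and state the following bounds, subject to a monotonicity conjecture.

*Theorem 1.1 ([2, Theorem 6.2]):* If the (1+1)EA mutates uniformly in the ball of radius $r=\sqrt{n/(2\pi e)}$ and starts at distance $n$ from the optimum, its expected time to reach distance $r$ is $\Omega(n)$ and $O(e^{cn})$.

Jiang, Qian and Tang [9] later proved an exponential lower bound for constant mutation on SPHERE, and the one-step analysis was refined in [3]. Mutations that are allowed to shrink remove the exponential cost [4], [8], [9]. These results concern a fixed landscape and isotropic mutation. Our goal is a lower bound that holds for every landscape and still matches the time on SPHERE, including the leading constant. We know of no earlier bound of this kind in continuous space.

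We draw on the following work.

1) Doerr, Johannsen and Winzen [5], Sudholt [15] and Witt [16] showed that OneMax is easiest for mutation-based EAs among functions with a unique optimum. We seek a continuous counterpart, where the shape of the target is also free.
2) He, Chen and Yao [6] constructed the easiest landscape for a given target in a finite space by using hitting time as fitness. Lemma 1 is a continuous version of that idea.
3) Lovász and Kannan [11] bounded mixing times by an integral over set sizes, which is also the form of Theorem 3.1. Rearrangement is likewise an established tool for hitting problems. For Brownian motion, which has no selection, the ball is the *hardest* target of its volume [13].
4) De Oliveira Filho and Vallentin [12] used the most negative value of a Bessel function to bound sets that avoid a distance. A similar estimate appears in Lemma 5.

We make three contributions. All lower bounds concern EAs without crossover and exclude a set of starting points whose volume is a constant multiple of the target's.

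1) Let the target have the volume of a ball of radius $ar$, with $a\ge1$ fixed. For constant uniform mutation, or normal mutation of the same length, the (1+1)EA on SPHERE is asymptotically fastest among all landscapes, populations and selection rules (Theorem 5.1).
2) For these targets, replacing the mutation ball by any fixed body of the same volume gains asymptotically less than a factor $\pi/2$. For $a=1$ it gains less than $1.37$ (Theorem 5.2).
3) For $a=1$, we determine up to a polynomial factor the best time achievable by switching among $K$ such bodies (Theorem 6.1).

Section II fixes the model, and Section III relates hitting time to volume. Section IV supplies the geometric estimates, which Section V turns into convergence times. Section VI treats adaptation, and Section VII concludes.

## II. Mutation of Volume One

We take $r$ as the unit of length and normalize the volume $|\cdot|$ so that a ball of radius $d$ has volume $d^n$. Densities and integrals over $\mathbb R^n$ refer to this measure. Uniform mutation in any body of volume 1 then has density at most 1. A *target* is a Borel set $A$ of volume $V\in(0,\infty)$, for instance a sublevel set of a fitness function.

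*Definition 1:* Let $Z_1,\dots,Z_K$ be random vectors with fixed densities. A *mutation-only EA* starts from a finite population. At each step it chooses a parent $x$ among all individuals seen so far, chooses an index $j$, and creates $x+Z_j$ from a fresh copy of $Z_j$. The choices may be randomized and may depend on the whole past and on $A$. The *hitting time* $T$ is the number of steps until some individual lies in $A$.

This covers plus and comma selection with any population size. Until Section VI, the theorems concern *constant* mutation, meaning $K=1$, and we write $Z=Z_1$. For sets of finite volume put

$$I(S,S')=\int_S P\{x+Z\in S'\}\,dx. \tag{1}$$

The two *standard* mutations are the uniform distribution in the unit ball and the normal distribution with mean zero and covariance $\mathrm{Id}/n$. For either one, let $I^\circ(v,w)$ be the value of (1) on the centered balls of volumes $v$ and $w$.

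We use two classical facts. First, the convolution of two nonnegative, radially nonincreasing functions is radially nonincreasing. Second, by the Riesz inequality [10, Theorem 3.7], the integral $\iint f(x)g(y-x)h(y)\,dx\,dy$ does not decrease when the nonnegative integrable functions $f,g,h$ are replaced by their symmetric decreasing rearrangements. Thus a standard mutation satisfies

$$I(S,S')\le I^\circ(|S|,|S'|). \tag{2}$$

Inequality (2) also holds for *every density $g\le1$*, with $I^\circ$ taken from the uniform mutation. Indeed, after rearrangement we integrate a density bounded by 1 against the convolution of two ball indicators. This convolution is radially nonincreasing, so the integral is largest when the density is the indicator of the unit ball.

## III. Hitting Time Versus Volume

### A. The Best Distance Function for a Given Target

Set $\tau_0=0$. Let $\tau_{k+1}=0$ on $A$, and

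$$\tau_{k+1}(x)=1+\min_j E\min\{\tau_k(x),\tau_k(x+Z_j)\},\qquad x\notin A. \tag{3}$$

By induction, the $\tau_k$ are Borel functions with $\tau_k\le k$ and $\tau_k\le\tau_{k+1}$. Let $\tau=\lim_k\tau_k$ and $A_\theta=\{\tau\le\theta\}$. Note that $A_\theta=A$ for $0\le\theta<1$.

*Lemma 1:*

1) Every mutation-only EA has $E(T)\ge\min_x\tau(x)$, where the minimum is over its initial population.
2) Each $A_\theta$ with $\theta<\infty$ has finite volume.
3) If $x\notin A$ and $\tau(x)<\infty$, then $\max_jE(\tau(x)-\tau(x+Z_j))_+=1$.

*Proof:* From (3) and $\tau_{k+1}\ge\tau_k$ we get $E(\tau_k(x)-\tau_k(x+Z_j))_+\le1$ for all $x$ and $j$. Let $Y_t$ be the least value of $\tau_k$ seen up to step $t$. If step $t$ has parent $x$ and offspring $y$, then

$$Y_{t-1}-Y_t\le(\tau_k(x)-\tau_k(y))_+,$$

which has conditional mean at most 1. If $E(T)<\infty$, summing over $t\le T$ and using $Y_T=0$ gives $Y_0\le E(T)$. Letting $k\to\infty$ proves 1).

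The functions $w_k=k-\tau_k\ge0$ satisfy

$$w_{k+1}(x)\le(k+1)1_A(x)+w_k(x)+\sum_jE\,w_k(x+Z_j),$$

so all of them are integrable. For $k\ge\theta+1$ we have $w_k\ge1$ on $A_\theta$, which proves 2). Monotone convergence in (3) gives 3). ■

For $M>V$ define

$$s(M)=\inf\{\theta:|A_\theta|\ge M\}\in[1,\infty].$$

The *exceptional set* $\{\tau<s(M)\}$ has volume at most $M$ and depends only on the target and the mutations. By Lemma 1, every EA whose initial population avoids it has $E(T)\ge s(M)$. It therefore suffices to bound $s(M)$ from below, and in doing so we may assume $s(M)<\infty$.

When $K>1$, we interpret (1) with $Z=Z_{j(x)}$, where $j(x)$ is the first index attaining the maximum in Lemma 1.

*Lemma 2:* For each $m\in(V,M]$ there is a set $S_m$ of volume $m$ that contains every $A_\theta$ with $\theta<s(m)$ and satisfies

$$m-V=\int_0^{s(m)}I(S_m\setminus A_\theta,A_\theta)\,d\theta. \tag{4}$$

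*Proof:* Since the $A_\theta$ have finite volume,

$$|\{\tau<s(m)\}|\le m\le|\{\tau\le s(m)\}|.$$

Choose $S_m$ of volume $m$ between these two sets. For $x\in S_m\setminus A$, part 3) of Lemma 1 reads

$$1=\int_0^{\tau(x)}P\{x+Z\in A_\theta\}\,d\theta.$$

Integrate over $x$ and exchange the integrals. ■

### B. Expected Hitting Time

Let $F(m)=\sup_{|S|=m}I(S,S)$. Thus $F(m)/m$ is the largest probability that a uniform point of a set of volume $m$ stays in that set when mutated. The following bound holds in every dimension.

*Theorem 3.1:* Let $K=1$ and let $Z$ be symmetric, with $E\cos(\xi\cdot Z)\ge-\lambda$ for all $\xi$, where $\lambda\ge0$. For every target of volume $V$ and every $M>V$,

$$s(M)\ge\int_V^M\frac{dm}{F(m)+\lambda m}. \tag{5}$$

*Proof:* By Plancherel's theorem, the symmetric bilinear form

$$\langle\varphi,\psi\rangle=\int\varphi(x)\,E\psi(x+Z)\,dx+\lambda\int\varphi\psi$$

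is positive semidefinite. Put $c_\theta=\langle1_{A_\theta},1_{A_\theta}\rangle^{1/2}$ and $\Psi(m)=(F(m)+\lambda m)^{1/2}$. For $\theta<s(m)$ we have $A_\theta\subset S_m$, and the Cauchy–Schwarz inequality gives

$$I(S_m\setminus A_\theta,A_\theta)=\langle1_{S_m}-1_{A_\theta},1_{A_\theta}\rangle\le c_\theta(\Psi(m)-c_\theta).$$

Hence (4) implies $m-V\le Q(\Psi(m))$, where

$$Q(c)=\int_0^{s(M)}c_\theta(c-c_\theta)_+\,d\theta.$$

Since $Q$ is nondecreasing, the set of $m\in(V,M]$ with $\Psi(m)\le c$ has length at most $Q(c)$. Writing $\Psi^{-2}=\int_\Psi^\infty2c^{-3}\,dc$, we obtain

$$\int_V^M\frac{dm}{\Psi(m)^2}\le\int_0^\infty\frac{2Q(c)}{c^3}\,dc=\int_0^{s(M)}\!\int_{c_\theta}^\infty\frac{2c_\theta(c-c_\theta)}{c^3}\,dc\,d\theta.$$

The inner integral equals 1 if $c_\theta>0$, and 0 otherwise. ■

## IV. Hypersphere Intersections

For a standard mutation and a unit vector $u$, put

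$$q(b,d)=P\{\|bu+Z\|\le d\},\qquad p(d)=q(d,d).$$

Thus $p(d)$ is the success probability on SPHERE at distance $d$. The function $q$ is nonincreasing in $b$ and nondecreasing in $d$.

*Remark 1:* By the triangle inequality, $d-\|du+z\|$ is nondecreasing in $d$ for each $z$. Hence so are $p(d)$ and $q(d,d-\delta)$ for fixed $\delta>0$. This also gives the monotonicity assumed in [2].

For $a\ge1$ write $\tilde q(v,w)=q(av^{1/n},aw^{1/n})$, so that $v$ and $w$ are volumes in units of $V=a^n$.

*Lemma 3:* For each standard mutation there is a continuous function $\alpha=\alpha(a)\in(1/2,1)$ such that

$$\frac{\tilde q(v,w)}{p(a)}\to v^{\alpha-1}w^\alpha\qquad(n\to\infty), \tag{6}$$

uniformly on compact sets of $a\ge1$ and $v,w>0$. For uniform mutation,

$$\alpha(a)=\frac{2a^2}{4a^2-1},\qquad p(1)\sim\frac4{\sqrt{2\pi n}}\Big(\frac34\Big)^{(n+1)/2}. \tag{7}$$

*Proof:* For uniform mutation, $q(b,d)$ is the volume of a lens made of two caps. Their common base lies at distance $\sigma=(1+b^2-d^2)/(2b)$ from the parent and $b-\sigma$ from the origin. It has radius $h=\sqrt{1-\sigma^2}$. The first cap has volume

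$$(1+o(1))\sqrt{\frac n{2\pi}}\int_0^\infty(h^2-2\sigma t-t^2)_+^{(n-1)/2}\,dt\sim\frac{h^{n+1}}{\sigma\sqrt{2\pi n}}.$$

The second cap obeys the same formula with $b-\sigma$ in place of $\sigma$. Therefore

$$q(b,d)\sim\frac{h^{n+1}}{\sqrt{2\pi n}}\Big(\frac1\sigma+\frac1{b-\sigma}\Big), \tag{8}$$

uniformly on compact sets where $h$, $\sigma$ and $b-\sigma$ are positive. At $b=d=a$ we have $\sigma=1/(2a)$ and

$$\frac{\partial\ln h}{\partial\ln d}=\frac{2a^2}{4a^2-1}=\alpha,\qquad\frac{\partial\ln h}{\partial\ln b}=\alpha-1.$$

Taylor expansion of $\ln h$ in (8) proves (6) and (7).

For normal mutation it suffices to argue along convergent sequences of $(a,v,w)$. Write $Z=RU$, where $U$ is uniform in the unit ball and $nR^2$ is an independent $\chi^2_{n+2}$ variable. Then $q(b,d)=E\,q_U(b/R,d/R)$, where $q_U$ refers to uniform mutation and $R$ has density proportional to $R^{n+1}e^{-nR^2/2}$.

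The lens always lies in a ball of radius $d$. When $0\le\sigma\le b$, it also lies in a ball of radius $h$. Consequently, locally uniformly in $R>0$,

$$q_U(av^{1/n}/R,\,aw^{1/n}/R)^{1/n}\le\eta(a/R)+o(1),$$

where $\eta(d)=d$ for $d\le1/\sqrt2$ and $\eta(d)=\sqrt{1-1/(4d^2)}$ otherwise. By (8), equality holds for $R<\sqrt2a$.

The function $Re^{-R^2/2}\eta(a/R)$ decreases for $R\ge\sqrt2a$. Below that point, its square is $te^{-t}(1-t/(4a^2))$ with $t=R^2$, which is strictly log-concave in $t$. So it has a unique maximizer $R_0<1$, depending continuously on $a$.

Values of $R$ outside any fixed neighborhood of $R_0$ thus contribute an exponentially small fraction of both $\tilde q(v,w)$ and $p(a)$. For very small or very large $R$, the bound $q_U\le1$ suffices to see this. Applying the uniform case inside the neighborhood and then shrinking it proves (6), with $\alpha=2a^2/(4a^2-R_0^2)$. ■

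For the rest of this section and in Section V, $a\ge1$ is fixed, $V=a^n$, and $p=p(a)$.

*Lemma 4:* Uniformly on bounded sets of $v,w\ge0$,

$$\frac{I^\circ(vV,wV)}{pV}\to\frac{(vw)^\alpha}{\alpha}.$$

*Proof:* Let $0<v\le w$. Order the two points in (1) by their norms. The symmetry of $Z$ then gives

$$\frac{I^\circ(vV,wV)}V=2\int_0^v\tilde q(m,m)\,dm+\int_v^w\tilde q(m,v)\,dm.$$

By Remark 1, both integrands are at most $\tilde q(w,w)=O(p)$. After division by $p$, dominated convergence yields the limit

$$\frac{v^{2\alpha}}\alpha+\frac{v^\alpha(w^\alpha-v^\alpha)}\alpha=\frac{(vw)^\alpha}\alpha.$$

The convergence is uniform because $I^\circ$ is monotone in both arguments and the limit is continuous. ■

*Lemma 5:* Both standard mutations satisfy the hypothesis of Theorem 3.1 with $\lambda=o(p)$.

*Proof:* For normal mutation take $\lambda=0$. The characteristic function of uniform mutation is

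$$\Gamma(n/2+1)\,(2/\|\xi\|)^{n/2}J_{n/2}(\|\xi\|).$$

The Bessel function $J_\nu$ is positive on $(0,\nu]$ and bounded by 1 in absolute value [1, 9.5.2 and 9.1.60]. We may therefore take

$$\lambda=\Gamma(n/2+1)(4/n)^{n/2}=O\big(\sqrt n\,(2/e)^{n/2}\big).$$

Since $2/e<3/4$ and $p\ge p(1)$, the claim follows from (7). ■

## V. Convergence Time Analysis

The time to beat is

$$T^*=\frac{\alpha}{(2\alpha-1)\,p}.$$

For uniform mutation it equals $2a^2/p$. A drift calculation shows that it is attained on SPHERE.

*Proposition 1:* Let the (1+1)EA with a standard mutation minimize SPHERE from distance $D\le e^{o(n)}$. Its expected time to reach distance at most $a$ is at most $(1+o(1))T^*$.

*Proof:* By Lemma 3 there is a constant $\kappa>1$ such that, for large $n$ and all $d\in[a,2a]$,

$$q(d,2^{-1/n}d)\ge p(d)/2,\qquad p(2^{1/n}d)\ge\kappa\,p(d).$$

In particular, $p(2^{i/n}a)\ge\kappa^ip$ for $0\le i\le n$. Fix an integer $k\ge1$ and split the run into three phases.

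Above distance $2a$, Remark 1 shows that a step gains at least $2a(1-2^{-1/n})$ with probability at least $\kappa^np/2$. This phase takes expected time $O(nD\kappa^{-n}/p)=o(1/p)$.

Next, for $k\le i<n$, each step leaves the shell of radii $(2^{i/n}a,2^{(i+1)/n}a]$ with probability at least $\kappa^ip/2$. These shells take total expected time $O(\kappa^{-k}/p)$.

In the last phase, $v=(\|x\|/a)^n$ lies in $(1,2^k]$. Put $\varphi(v)=0$ for $v\le1$, and for $v>1$ put

$$\varphi(v)=1+(1-\alpha)\int_1^vw^{-2\alpha}\,dw<\frac\alpha{2\alpha-1}.$$

By (6), the expected decrease of $\varphi$ in one step is

$$\tilde q(v,1)+(1-\alpha)\int_1^vw^{-2\alpha}\tilde q(v,w)\,dw=(1+o(1))\,p,$$

uniformly in $v$. The additive drift theorem [7] bounds this phase by $(1+o(1))T^*$. Let $n\to\infty$ and then $k\to\infty$. ■

### A. Changing the Landscape and the Selection

*Theorem 5.1:* Fix $a\ge1$, $\epsilon>0$ and a standard mutation. There is a constant $M$ such that the following holds for all large $n$. Every target of volume $V=a^n$ has an exceptional set of volume at most $MV$ such that every mutation-only EA using this mutation and starting outside that set satisfies

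$$E(T)\ge(1-\epsilon)\,T^*.$$

*Proof:* By (2) and Lemmas 4 and 5, uniformly for $m\in[1,M]$,

$$F(mV)+\lambda mV=(1+o(1))\,pV\,m^{2\alpha}/\alpha.$$

Theorem 3.1 now gives

$$s(MV)\ge(1-o(1))\frac\alpha p\int_1^Mm^{-2\alpha}\,dm=(1-o(1))(1-M^{1-2\alpha})\,T^*.$$

Choose $M$ with $M^{1-2\alpha}<\epsilon$. ■

Some exceptional set is necessary, since the EA could start inside the target. A uniform starting point in any region of volume much larger than $V$ avoids it with high probability.

*Corollary 1:* In the setting of Theorem 1.1,

$$E(T)\sim\sqrt{2\pi n/3}\,(4/3)^{n/2}.$$

*Proof:* Here $a=1$ and $D=\Theta(\sqrt n)$. The target is a centered ball, so induction in (3) shows that $\tau$ is radially nondecreasing. The exceptional set is then a ball of radius at most $M^{1/n}<D$. Combine Proposition 1, Theorem 5.1 and (7). ■

### B. Changing the Mutation Body

The next theorem requires no symmetry or convexity of the mutation.

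*Theorem 5.2:* Fix $a\ge1$ and $\epsilon>0$, and let $\alpha$ and $T^*$ refer to uniform mutation. There is a constant $M$ such that the following holds for all large $n$. For every target of volume $V=a^n$ and every constant mutation of density at most 1, every mutation-only EA starting outside an exceptional set of volume at most $MV$ satisfies

$$E(T)\ge\frac{1-\epsilon}{\alpha B(\alpha,\alpha)}\,T^*,$$

where $B$ is the Beta function. The factor $\alpha B(\alpha,\alpha)$ is less than $\pi/2$, and equals $1.368\ldots$ for $a=1$.

*Proof:* Put $s=s(MV)$ and $w_\theta=|A_\theta|/V$. Apply (2) and Lemma 4 to identity (4). For $1<m\le M$ this gives

$$m-1\le\frac p\alpha\int_0^s\big[(m-w_\theta)_+^\alpha\,w_\theta^\alpha+o(1)\big]\,d\theta,$$

with an error uniform in $m$, $\theta$, the target and the mutation. Multiply by $m^{-2\alpha-1}$ and integrate over $m$. For every $w>0$,

$$\int_w^\infty(m-w)^\alpha w^\alpha m^{-2\alpha-1}\,dm=B(\alpha+1,\alpha)=\tfrac12B(\alpha,\alpha).$$

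Hence

$$\int_1^M(m-1)\,m^{-2\alpha-1}\,dm\le\frac{ps}{2\alpha}\big(B(\alpha,\alpha)+o(1)\big).$$

The left side tends to $1/(2\alpha(2\alpha-1))$ as $M\to\infty$, which proves the bound.

Finally, $B(\alpha,\alpha)$ is log-convex, with values $\pi$ at $\alpha=1/2$ and $1$ at $\alpha=1$. Therefore $\alpha B(\alpha,\alpha)\le\alpha\pi^{2-2\alpha}<\pi/2$. For $a=1$ we have $\alpha=2/3$. ■

## VI. Adaptation at Constant Volume

Condition $H$ of [2] admits adaptive mutations, provided they do not shrink to zero. We now let the EA switch freely among $K$ mutations of density at most 1. Put

$$\beta=K^{-1/n},\qquad T_K=(1-\beta^2/4)^{-n/2}.$$

*Theorem 6.1:* There is an absolute constant $C$ such that, for all large $n$ and all $K\ge1$, the following hold.

1) For any target of volume 1 and any $K$ mutations of density at most 1, every mutation-only EA starting outside an exceptional set of volume at most 2 has $E(T)\ge T_K/6$.
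2) There are $K$ congruent centered cylinders of volume 1 with the following property. A (1+1)EA on SPHERE that mutates uniformly in one of them, chosen from its current position, reaches the unit ball from any distance at most $n$ in expected time at most $n^CT_K$.

*Proof:* For 1), use (4) with $V=1$ and $m=2$, and partition $S_2\setminus A_\theta$ according to $j(x)$. The function

$$I^\circ(v,2)=\int_0^vq(w^{1/n},2^{1/n})\,dw$$

is nondecreasing and concave in $v$. So (2) gives

$$1\le s(2)\,K\,I^\circ(2/K,2)=2s(2)\int_0^1q\big(\beta(2w)^{1/n},2^{1/n}\big)\,dw.$$

Enlarging the mutation ball to radius $2^{1/n}$ produces a lens of two equal balls. That lens lies in the ball spanned by its base. The integrand is therefore at most $2(1-\beta^2t/4)^{n/2}$, where $t=w^{2/n}$. Moreover,

$$\frac{1-\beta^2t/4}{1-\beta^2/4}\le1+\frac{1-t}3\le t^{-1/3}.$$

Thus $1\le4s(2)T_K^{-1}\int_0^1w^{-1/3}\,dw=6s(2)/T_K$.

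For 2), we use Rogers' theorem [14]: for $n\ge9$ and $\rho<1$, the unit ball can be covered by at most $cn^{5/2}\rho^{-n}$ balls of radius $\rho$, where $c$ is an absolute constant. Put

$$b=\min\big\{1,\max\{(cn^{5/2}/K)^{1/n},\,n^{-1/2}\}\big\}.$$

There are then $K$ lines through the origin such that every $x$ is within distance $b\|x\|$ of one of them. If $b<1$, take the lines through the centers of the covering balls. If $b=1$, any lines will do. Note that $b^2\le\beta^2+O(\ln n/n)$.

Around each line take the centered cylinder of half-length $2n$ and volume 1. For large $n$ its radius $r_0$ lies in $[1/2,1]$. At a point $x$ with $d=\|x\|\in(1,n]$, the EA uses the cylinder whose axis is closest to $x$. The axial and perpendicular components of the mutation are independent.

The axial coordinate of the offspring has absolute value at most $n^{-1/2}$ with probability $n^{-3/2}/2$.

We next bound from below the probability that the perpendicular component has squared norm at most $d^2-2/n$. By radial monotonicity, we may assume $\|x_\perp\|=bd$. Write the perpendicular mutation as $r_0U$, with $U$ uniform in the unit ball of dimension $n-1$. Let $U_1$ be the component of $U$ along $-x_\perp$. If $U_1\ge\sigma:=b/2+2/(nb)$, then

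$$\|x_\perp+r_0U\|^2\le b^2d^2+r_0^2-2bdr_0\sigma\le b^2d^2+(1-b^2)r_0^2-\frac2n\le d^2-\frac2n.$$

The density of $U_1$ at $t\in[-1,1]$ is at least $\frac12(1-t^2)^{(n-2)/2}$, and $\sigma^2\le\beta^2/4+O(\ln n/n)$. Integrating over $[\sigma,\sigma+1/n]$ gives $P\{U_1\ge\sigma\}\ge n^{-O(1)}/T_K$.

Each step therefore lowers $\|x\|^2$ by at least $1/n$ with probability at least $n^{-O(1)}/T_K$. At most $n^3$ such steps are needed. ■

*Remark 2:* The rule in part 2) needs the direction of the optimum. On a shifted SPHERE, this can be computed from $n+1$ fitness values at affinely independent points.

## VII. Conclusion

The exponential time in the case study of [2] is forced by the volumes of the mutation and the target. Without crossover, and apart from exceptional starting points, a different landscape, population or selection rule saves asymptotically nothing. A different fixed body of volume 1 saves at most a factor 1.37. Even a choice among $2^{o(n)}$ bodies leaves the exponent unchanged. Polynomial time becomes possible exactly when $K^{2/n}=\Omega(n/\ln n)$.

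We have not determined whether the factor 1.37 can be replaced by 1. The proof of Theorem 5.1 uses the near positivity of the characteristic function, which a general body lacks. The corresponding sharp bound for EAs with crossover also remains open.
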